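# Minimax-Optimal Decentralized Multi-Agent Bandit Learning under Server-Specific Selection Fraction Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge servers that collect data from sensors must learn unknown data rates from biased local observations while giving each sensor a required share of their time. For $M$ servers and $K$ sensors, Leng et al. stated a time-averaged regret of $O(1/V+\sqrt{MK\log T/T})$, with a backlog bound linear in the parameter $V$. We determine the minimax regret of every server up to a universal constant, for every strictly feasible matrix of shares and all sufficiently long horizons. It is $\Theta(s_m\sqrt{H/T})$, where $s_m$ is the uncommitted fraction of server $m$'s time and $H$ is the value of an explicit allocation problem. One anytime scheme attains this rate at all servers under pairwise communication, and keeps every virtual queue below 2 on every sample path. When all $s_m$ equal $s$, the rate is $O(\sqrt{sK/(MT)})$. We also determine the optimal trade-off between regret and backlog.**

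***Index Terms*—Internet of Things, multi-agent bandit learning, selection fraction constraints, minimax regret.**

## I. Introduction

Data collection in an Internet of Things system requires each edge server to choose repeatedly which sensor to read. Fast sensors are preferable, but their data rates are unknown and each server measures them with its own bias. To keep its data representative, each server must also give every sensor a minimum fraction of its slots, which we call a *quota*.

Leng et al. [1] modeled this task as a multi-agent bandit. Their scheme, DESMA, combines the gossip estimator of [2] with virtual queues as in [3]. Their main theorem bounds each server's time-averaged regret by $O(1/V+\sqrt{MK\log T/T})$.

Sharper results exist for parts of the problem. Without quotas, near-optimal regret under biased observations is obtained in [4]–[7]. For example, [7] achieves $O(\sqrt{(B+K/M)\log K/T})$ even for adversarial rewards, where $B$ is a gossip mixing time. For a single agent, [8] and [9] enforce quotas at all times with regret of order $\sqrt{\log T/T}$ for fixed $K$. The value of free samples to a single agent is studied in [10], and [11] gives minimax rates with offline samples up to a logarithmic factor. Collaborative identification without quotas is treated in [12], also up to logarithmic factors. To our knowledge, no earlier work gives the optimal regret under agent-specific quotas.

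Three difficulties remain. First, the schemes of [2], [5], [7] keep all agents' sampling rates nearly equal, which different quotas can forbid. Second, one server's samples cannot replace another's, so a heavily committed server slows everyone's learning. Third, avoiding logarithmic losses requires concentrating samples on promising sensors, and these sensors compete for overlapping sets of servers.

Our contributions are as follows.

- **Problem Formulation:** We introduce an allocation problem whose value $H$ measures the difficulty of a quota matrix (Sections II and III).
- **Algorithm Design:** We propose *QUota-Aware Threshold Search* (QUATS). Its main idea is that persistent congestion certifies the quality of the sensors that cause it (Section III).
- **Theoretical Analysis:** We prove matching upper and lower bounds for each server and each quota matrix. When all servers have the same uncommitted fraction $s$, the $1/V$ term of [1] disappears and its learning term shrinks by a factor of order $M\sqrt{\log T/s}$ (Section IV).
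- **Examples:** We evaluate the optimal rate in two systems with unequal quotas (Section V).

## II. System Model and Problem Formulation

### A. Basic Model

We use the model of [1]. There are $M\ge2$ servers, indexed by $j$ or $m$, and $K\ge2$ sensors, indexed by $i$ or $k$. Slots are indexed by $t=0,1,\dots$. Data rates are rescaled to $[0,1]$; for a range of length $u_0$, all regrets are multiplied by $u_0$. The letter $C$ denotes universal constants that may change from line to line.

### B. Association Decisions

In slot $t$, server $m$ selects a sensor $a_m(t)$. Selecting $k$ yields an observation from an unknown law on $[0,1]$ with mean $\mu_{m,k}$. Observations are independent across slots and servers. The true mean rate of sensor $k$ is $\mu_k=\frac1M\sum_j\mu_{j,k}$.

Write $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. Let $N_{m,k}(t)$ count the selections of $k$ by $m$ before slot $t$.

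### C. Pairwise Communication Setting

The servers form a connected graph with edge set $E$. In each slot one uniformly random edge is activated, and only its endpoints communicate. Let $\lambda_2$ be the second largest eigenvalue of
$$W=\frac1{|E|}\sum_{(j,m)\in E}\Big(I-\tfrac12(e_j-e_m)(e_j-e_m)^{\top}\Big).$$

Our scheme only needs to average $K$-vectors held by the servers. Let $D$ bound the expected time, given the past, from the moment the last vector is ready until every server knows the average. Either of two protocols may be used (Appendix A):
$$D=2(M-1)|E|\ \ \text{(spanning tree)},\qquad D=\frac{3\ln M+2}{1-\lambda_2}\ \ \text{(flooding)}.\tag{1}$$
Tree messages contain $K$ numbers, as in [1]. Flooding messages contain $O(MK)$ numbers.

### D. Selection Fraction Constraints

Server $m$ has quotas $c_{m,k}\ge0$ and *slack* $s_m=1-\sum_kc_{m,k}>0$. We assume that all servers know the quota matrix. The constraints are
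$$\liminf_{T\to\infty}\mathbb E[N_{m,k}(T)]/T\ge c_{m,k}\quad\text{for all }m,k.\tag{2}$$
Shortfalls are measured by virtual queues, with $Q_{m,k}(0)=0$ and
$$Q_{m,k}(t+1)=\big[Q_{m,k}(t)+c_{m,k}-\mathbb 1\{a_m(t)=k\}\big]^+.\tag{3}$$

### E. Problem Formulation

The best reward rate compatible with (2) is $R_m^*=\sum_kc_{m,k}\mu_k+s_m\mu^*$. The time-averaged regret of [1] is therefore
$$\mathrm{Reg}_m(T)=R_m^*-\frac1T\sum_k\mu_k\mathbb E N_{m,k}(T)=\frac1T\sum_k\Delta_k\big(\mathbb EN_{m,k}(T)-c_{m,k}T\big).\tag{4}$$

A policy *has backlog $Q$* if $\mathbb E\sum_kQ_{j,k}(t)\le Q$ for every instance, every server $j$ and every $t\le T$. Let $\mathrm{Reg}_m^*(T,Q)$ be the infimum, over such policies, of the worst-case value of (4).

## III. Algorithm Design

### A. Problem Reformulation

Server $j$ will *reserve* a fraction $c_{j,k}$ of its slots for sensor $k$. Its other slots are *free*, and the problem is how to allocate them.

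Let $\bar L$ be the least power of two with $\bar L\ge\log_2(2K)$. A *design* consists of shares $q_{j,k}\ge0$ and depths $L_k\in\{1,2,4,\dots,\bar L\}$ such that
$$\sum_kq_{j,k}\le1\ \text{ for all }j,\qquad\sum_k2^{-L_k}\le1.$$
Its *value* at a budget vector $b\in(0,\infty)^M$ is
$$\max_k\ \max_{\ell\in\{1,2,4,\dots,L_k\}}\ \frac{\ell}{M^2}\sum_j\frac1{c_{j,k}+b_j\min\{1,2^\ell q_{j,k}\}}.\tag{5}$$
Let $H(b)$ be the minimum of (5) over designs, and write $\mathbf s=(s_1,\dots,s_M)$.

The *uniform design* has $q_{j,k}=1/K$ and $L_k=\bar L$. Since $\max\{\ell,K\ell2^{-\ell}\}\le2K$, its value gives
$$H(b)\le\frac{2K}{M^2}\sum_j\frac1{b_j}.\tag{6}$$

***Remark* 1.** As in [12], the sum in (5) reflects the variance of an average of local sample means. The index $\ell$ is a level of confidence. An inferior sensor reaches level $\ell$ with probability exponentially small in $\ell$, so a sensor at that level can be given $2^\ell$ times its share. The condition on the depths pays for a union bound over sensors.

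### B. Decentralized Online Learning under Pairwise Communication

Fix a design and a finite number $h$ at least its value at $\mathbf s$. Number the sensors so that $L_1\ge\dots\ge L_K$. Put $\alpha_{j,k}=c_{j,k}+s_jq_{j,k}$, and let $\pi_k$ be the distribution on servers with $\pi_k(j)\propto1/\alpha_{j,k}$. Set
$$n_0=4\bar L\Big\lceil\max\Big\{h,\max_{j,k}\frac1{\alpha_{j,k}}\Big\}\Big\rceil,\qquad n_r=4^rn_0,\qquad\sigma_r=2\sqrt{h/n_r}\le1.\tag{7}$$

Learning proceeds in *steps*. In a step, each server collects prescribed fresh observations during a window of consecutive slots. The network then averages the local sample means into estimates $\hat\mu_k$. A server starts the next step as soon as it knows these estimates. Thus all servers execute the same steps, though not in the same slots.

The procedure $\mathrm{Test}(\theta,r)$ looks for a sensor whose mean is not far below $\theta$. Write $n=n_r$ and $\sigma=\sigma_r$. All sensors start *live*, and all the following steps are always executed.

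**Screening.** For $d=r,r-1,\dots,0$, perform a step, called *stage $d$*, with window $3\cdot4^{-d}n$. Server $j$ observes each live sensor $k$ in $\lfloor c_{j,k}4^{-d}n\rfloor$ reserved slots and $\lfloor s_jq_{j,k}4^{-d}n\rfloor$ free slots. Discard $k$ if $\hat\mu_k<\theta-d2^d\sigma$. The sensors that survive stage 0 have *passed level 1*.

**Confirmation.** Perform $4\bar L$ further steps, called *rounds*, each with window $6n/\bar L$. A live sensor $k$ attempts levels $\ell=2,4,\dots,L_k$ in turn, and is *pending* until it passes level $L_k$. Define
$$y_{j,k,\ell}=\min\Big\{\frac\ell{L_k},2^\ell q_{j,k}\Big\},\qquad\tau_{k,\ell}=\bar L\max\Big\{\frac\ell{L_k},\frac1\ell\Big\},\qquad\rho_{j,k,\ell}=\frac{\bar L\,y_{j,k,\ell}}{\tau_{k,\ell}}.$$
Each $\tau_{k,\ell}$ is an integer, and directly from these definitions,
$$\sum_{\ell\in\{2,4,\dots,L_k\}}\tau_{k,\ell}\le3\bar L,\qquad\rho_{j,k,\ell}\le\min\Big\{1,\frac\ell{\sqrt{L_k}},4^\ell q_{j,k}\Big\}.\tag{8}$$

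In round $u$, compute *grants* $g_{j,k}(u)$ in the order $k=1,\dots,K$. The servers already full when $k$ is considered form the set
$$F_k(u)=\Big\{j:\sum_{i<k}g_{j,i}(u)\ge1\Big\}.$$
A pending sensor $k$ is *blocked* if $\pi_k(F_k(u))>1/L_k$. Otherwise it *runs* at its current level $\ell$ and receives $g_{j,k}(u)=\rho_{j,k,\ell}\mathbb 1\{j\notin F_k(u)\}$. All other grants are zero, so $\sum_kg_{j,k}(u)\le2$. Server $j$ observes $k$ in $\lfloor s_jg_{j,k}(u)n/\bar L\rfloor$ free slots.

Once $k$ has run for $\tau_{k,\ell}$ rounds at level $\ell$, each server pools the observations from that level with those from stage 0. The sensor passes the level if the resulting estimate is at least $\theta$. Otherwise it is discarded.

**Output.** If no sensor is live at the end, the test *fails*. Otherwise it *succeeds* and returns a distribution $p$ on sensors. Let $k$ be the first live sensor. If $k$ has passed level $L_k$, then $p$ is the point mass at $k$. If not, $k$ was blocked in at least $\bar L$ rounds by (8), and $p$ is the law of the sensor $i$ drawn as follows:

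1. Draw a round $u$ uniformly from those in which $k$ was blocked.
2. Draw a server $j$ from $\pi_k$ conditioned on $F_k(u)$.
3. Draw $i<k$ with probability proportional to $g_{j,i}(u)$.

***Remark* 2.** Concentrating samples on survivors to avoid a union bound goes back to median elimination [13] and sequential thresholding [14]. The screening margins are in the spirit of MOSS [15]. The additional ingredient is the output rule for a blocked sensor. We analyze it with an exponential potential of the kind used in online load balancing [16].

### C. Online Control for Selection Fraction Constraints

We enforce quotas by reserving slots, as in [9]. Tijdeman's theorem [17] states that for any finite probability vector $(\beta_x)$ there is an infinite sequence of labels in which, for every $t$, the count of each label $x$ among the first $t$ terms differs from $\beta_xt$ by less than 1.

Server $j$ labels its slots by such a sequence for $(c_{j,1},\dots,c_{j,K},s_j)$, the last label meaning "free". For a label of frequency $\beta$ and any $w$ consecutive slots,
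$$|\text{number of slots with that label}-\beta w|<2.\tag{9}$$
A window of $3w$ slots thus contains at least $\lfloor\beta w\rfloor$ such slots, because $3\beta w-2\ge\beta w$ when $\beta w\ge1$. Hence all observations prescribed above fit into their windows.

---
**Algorithm 1** QUota-Aware Threshold Search (QUATS)

**Input:** The quotas, a design, and $h$.
**Initialize** $\theta_{-1}=0$, and let $p_{-1}$ be uniform.

**for** epoch $r=0,1,2,\dots$ **do**

1. Run $\mathrm{Test}(\theta_{r-1},r)$.
2. If it succeeds, repeatedly raise the threshold by $\sigma_r$ and test again, until a test fails. If it fails, repeatedly lower the threshold by $\sigma_r$ and test again, until a test succeeds.
3. Let $\theta_r$ and $p_r$ be the threshold and output of the last successful test.

**end for**

*Association in epoch $r$:* In a reserved slot, select the sensor on its label. In a free slot, take a prescribed observation if one is outstanding. Otherwise select a sensor drawn privately from $p_{r-1}$. Observations that were not prescribed are ignored.

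---

## IV. Theoretical Analysis

The proofs are given in the appendices.

### A. Selection Fraction Constraints

***Theorem* 1.** Under QUATS, on every sample path and for all $m$, $k$ and $t$,
$$N_{m,k}(t)>c_{m,k}t-1,\qquad Q_{m,k}(t)<2.$$

***Remark* 3.** The corresponding bound in [1] is a long-run expected backlog of order $V/\epsilon$, where $\epsilon$ is a feasibility margin. Moreover, DESMA as printed does not meet (2) for all quotas. When $M=K=2$, its catch-up rule forces a server that trails on a sensor by more than a constant to select that sensor. The two servers' counts then differ by $O(1)$, which is incompatible with the quotas $(0.6,0.1)$ and $(0.1,0.6)$. Our proofs do not use the theorems of [1].

### B. Bound of Time-Averaged Regret for Each Agent

***Theorem* 2.** For every instance, every server $m$ and every $T\ge1$, QUATS satisfies
$$\mathrm{Reg}_m(T)\le Cs_m\sqrt{\frac hT}+\frac CT\Big(K+s_m(n_0+\bar LD)\sqrt{n_0/h}\Big).\tag{10}$$
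Here $n_0\le16\bar LM^2h$, and an optimal design allows $h=H(\mathbf s)$.

***Corollary* 1.** Suppose all servers have slack $s$, with possibly different quotas. With the uniform design and $h=2K/(Ms)$,
$$\mathrm{Reg}_m(T)\le C\sqrt{\frac{sK}{MT}}+\frac{C\sqrt M\,\bar L^{3/2}(K+D)}T.$$
Under flooding, the last numerator is $O\big(K^2M+K/(1-\lambda_2)^2\big)$.

***Remark* 4.** The $1/T$ term in Theorem 2 of [1] already has a numerator of at least $K^2M+K/(1-\lambda_2)^2$. So Corollary 1 removes the $1/V$ term and gains the factor $M\sqrt{\log T/s}$ without increasing the order of the remainder. The leading term is the same under either protocol in (1).

### C. Lower Bound and Optimal Trade-off

Write $\mathbf s+Q/T$ for the vector with entries $s_j+Q/T$.

***Theorem* 3.** Fix any quotas and any server $m$. Let $0<Q\le s_mT/16$ and $H=H(\mathbf s+Q/T)$, and suppose $T\ge M^2H$. Then every policy with backlog $Q$ has a Bernoulli instance on which
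$$\mathrm{Reg}_m(T)\ge\frac{s_m}{576}\sqrt{\frac HT}.$$
This holds even for a central controller that knows $T$ and sees all observations immediately.

***Corollary* 2.** Let $4K\le Q\le s_mT/16$ and $H=H(\mathbf s+Q/T)$. If
$$\sqrt{HT}\ge K/s_m+M\bar L^{3/2}(M^2H+D),\tag{11}$$
then, with universal constants,
$$\mathrm{Reg}_m^*(T,Q)=\Theta\Big(s_m\sqrt{H(\mathbf s+Q/T)/T}\Big).$$
One policy attains this rate at all servers that satisfy the hypotheses.

***Remark* 5.** If $Q\le T\min_js_j/16$, then $H(\mathbf s+Q/T)\ge H(\mathbf s)/2$. For any fixed system and all large $T$, QUATS with an optimal design is therefore minimax optimal up to a universal constant at every server simultaneously. A backlog of $o(T)$ cannot improve on it by more than a constant factor. Neither can devoting all other servers to helping one of them.

## V. Examples

### A. A Bottleneck Server

Let $M=K=2$, with quotas $(1/4,1/4)$ at server 1 and $(1-2\epsilon,\epsilon)$ at server 2, where $0<\epsilon\le1/4$. Then $b=\mathbf s+Q/T$ has $b_2=\epsilon+Q/T$. Taking $k=2$ and $\ell=1$ in (5) gives $H(b)\ge1/(8b_2)$, while (6) gives $H(b)\le2/b_2$. For $C\le Q\le T/32$, Corollary 2 yields
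$$\mathrm{Reg}_1^*(T,Q)=\Theta\big((\epsilon T+Q)^{-1/2}\big).$$

The regret of server 1 is thus set by the quotas of server 2. With $\epsilon=T^{-1/4}$ and $V=\sqrt T$, a backlog of $O(V/\epsilon)$ up to slot $T$ forces regret $\Omega(T^{-3/8})$. Under this backlog, no policy has a quota-independent bound $O(1/V+\sqrt{\log T/T})$.

### B. Disjoint Bottlenecks

Let $K=M\kappa$, and assign each server its own group of $\kappa$ sensors. Its quota is 0 on that group and $(1-s)/(K-\kappa)$ elsewhere, where $s\le1/(2MK\bar L)$. The servers that do not own a sensor contribute at most $1/(M^2s)$ to (5) in total.

Shares $1/\kappa$ on the owned group and depths $\bar L$ give value at most $(\kappa+\bar L+1)/(M^2s)$. Conversely, every design gives some sensor a share of at most $1/\kappa$ at its owner, and gives some sensor a depth of at least $\log_2K$. Hence
$$H(\mathbf s)=\Theta\Big(\frac{\kappa+\log K}{M^2s}\Big).$$
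The logarithm is necessary, but it adds to the group size. Sampling each group uniformly with a union bound would multiply the two.

## VI. Conclusion

We determined each server's minimax regret under server-specific quotas, and its dependence on the permitted backlog, up to universal constants. QUATS attains the optimal rate with bounded queues and pairwise communication. The characterization applies under (11); we do not claim that the $1/T$ term in (10) is optimal. The design is computed offline, and we have not optimized that computation or the constants.

## Appendix A: Proofs of (1) and Theorem 1

On a spanning tree, partial sums travel to the root and the average travels back. This takes $2(M-1)$ transmissions. Even if they are made one after another, each waits $|E|$ slots in expectation.

Under flooding, an activated pair exchanges all vectors it holds for the two most recent steps. We follow the argument of [18]. Start from $x_0=e_j$ and average the two coordinates of each activated edge. Each such operation is an orthogonal projection with mean $W$, so $\mathbb E\|x_t-\mathbf 1/M\|^2\le\lambda_2^t$. A server that lacks $j$'s vector has coordinate 0 in $x_t$. By Markov's inequality and a union bound over $j$, flooding is unfinished after $t$ slots with probability at most $\min\{1,M^3\lambda_2^t\}$. Summing over $t\ge0$ gives (1).

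For Theorem 1, the reserved slots alone give $N_{m,k}(t)>c_{m,k}t-1$. Unrolling (3) gives
$$Q_{m,k}(t)=\max_{0\le t'\le t}\big\{c_{m,k}(t-t')-N_{m,k}(t)+N_{m,k}(t')\big\},\tag{12}$$
which is less than 2 by (9). ∎

## Appendix B: Analysis of One Test

Draw the prescribed observations in advance, independently for each test, server, sensor, and stage or level. This does not change the law of the process, since each observation is assigned before it is seen. The sequence of tests, grants and outputs depends only on these draws, and so is independent of the edge activations.

Fix one test. Let $\mathcal G_k$ be generated by its draws for sensors $1,\dots,k$. By induction, the grants of these sensors are $\mathcal G_k$-measurable. Hence the grants that $k$ would receive if it were never discarded are $\mathcal G_{k-1}$-measurable. Define the estimates of $k$ along this hypothetical run. They agree with the actual estimates while $k$ is live.

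Since $\alpha_{j,k}\ge\frac12(c_{j,k}+s_j\min\{1,2q_{j,k}\})$, the case $\ell=1$ of (5) gives
$$M^{-2}\sum_j1/\alpha_{j,k}\le2h.\tag{13}$$
In particular $1\le1/\alpha_{j,k}\le2M^2h$, which proves $n_0\le16\bar LM^2h$.

***Lemma* 1.** Conditionally on $\mathcal G_{k-1}$, for $x\ge0$ and either sign, the estimate at stage $d$ satisfies
$$\mathbb P\big(\pm(\hat\mu_k-\mu_k)\ge x2^d\sigma\big)\le e^{-x^2},$$
and the estimate at each level $\ell$ completed in the hypothetical run satisfies
$$\mathbb P\big(\pm(\hat\mu_k-\mu_k)\ge x\sigma\big)\le e^{-\ell x^2}.$$

*Proof.* Let $N_j$ be the number of observations used by server $j$. It is fixed given $\mathcal G_{k-1}$. Put $v=M^{-2}\sum_j1/N_j$. By Hoeffding's inequality, a one-sided deviation of size $\varepsilon$ has probability at most $e^{-2\varepsilon^2/v}$.

At stage $d$, (7) gives $N_j\ge\alpha_{j,k}4^{-d}n-2\ge\alpha_{j,k}4^{-d}n/2$. Thus $v\le4^d\sigma^2$ by (13).

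At level $\ell\ge2$, write $y_j=y_{j,k,\ell}$. Let $\phi_j$ be the fraction of the level's running rounds in which $j\notin F_k(u)$. Rounding loses at most $2+\bar L\le\alpha_{j,k}n/2$ observations, so $N_j\ge\frac n2(\alpha_{j,k}+s_jy_j\phi_j)$. Convexity in $\phi_j$, followed by the two cases in the definition of $y_j$, gives
$$\frac n{2N_j}\le\frac1{c_{j,k}+s_jy_j}+\frac{1-\phi_j}{\alpha_{j,k}}\le\frac1{c_{j,k}+s_j\min\{1,2^\ell q_{j,k}\}}+\frac{L_k/\ell}{c_{j,k}+s_j}+\frac{1-\phi_j}{\alpha_{j,k}}.$$

Sum over $j$ and divide by $M^2$. The first two terms each contribute at most $h/\ell$, by (5) at levels $\ell$ and $L_k$. A running sensor is not blocked, so $\sum_j\pi_k(j)(1-\phi_j)\le1/L_k$. By (13), the third term contributes at most $2h/L_k\le2h/\ell$. Hence $v\le8h/(n\ell)=2\sigma^2/\ell$. ∎

Put $z_k=(\theta-\mu_k)^+/\sigma$. Let $\ell_k$ be the highest level that $k$ passes, or 0 if it passes none. Lemma 1 gives
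$$\mathbb P(\ell_k\ge\ell\mid\mathcal G_{k-1})\le e^{-\ell z_k^2},\qquad\ell=1,2,4,\dots\tag{14}$$
Let $Z=\sum_kp(k)z_k^2$ if the test returns $p$, and $Z=0$ if it fails.

***Lemma* 2.** For $x\ge0$, $\mathbb P(Z>52+16x)\le2e^{-x}$.

*Proof.* **Step 1: a potential.** Put $f_i=(z_i^2-4)^+/4$. Fix a sensor $k$, and write $L=L_k$ and $\gamma=\sqrt L$. Define the convex function
$$\Phi(S)=\gamma^{-1}\ln\sum_j\pi_k(j)e^{\gamma S_j},\qquad S\in\mathbb R^M.$$
For $0\le i<k$, let
$$S^i(u)=\sum_{i'\le i}\big(f_{i'}g_{\cdot,i'}(u)-q_{\cdot,i'}\big),\qquad\Psi_i=\frac1{4\bar L}\sum_u\Phi(S^i(u)).$$
Then $\Psi_0=0$. We claim that for $1\le i<k$,
$$\mathbb E\big[e^{L(\Psi_i-\Psi_{i-1})}\mid\mathcal G_{i-1}\big]\le1.\tag{15}$$

**Step 2: proof of (15).** Write $f=f_i$. The gradient $\omega(u)=\nabla\Phi(S^{i-1}(u)-q_{\cdot,i})$ is a $\mathcal G_{i-1}$-measurable probability vector. By convexity, subtracting $q_{\cdot,i}$ from $S^{i-1}(u)$ lowers $\Phi$ by at least $\sum_j\omega_j(u)q_{j,i}$. Then adding $fg_{\cdot,i}(u)$ raises it by exactly $\gamma^{-1}\ln\sum_j\omega_j(u)e^{\gamma fg_{j,i}(u)}$. Thus $\Psi_i-\Psi_{i-1}\le U-\bar q$, where
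$$\bar q=\frac1{4\bar L}\sum_{u,j}\omega_j(u)q_{j,i},\qquad U=\frac1{4\bar L\gamma}\sum_u\ln\sum_j\omega_j(u)e^{\gamma fg_{j,i}(u)}\ge0.$$

If $f=0$ or $\ell_i=0$, then $U=0$. Otherwise sensor $i$ runs only at levels $\ell\le2\ell_i$, and these levels sum to less than $4\ell_i$. We bound $U$ in two ways, both using $L_i\ge L$.

First, the sum of $\max_jg_{j,i}(u)$ over the rounds of level $\ell$ is at most $\bar L\ell/L_i$. Hence
$$LU\le f\ell_i.$$
Second, (8) gives $\gamma g_{j,i}(u)\le2\ell_i$ and $g_{j,i}(u)\le16^{\ell_i}q_{j,i}$. Using $\ln a\le a-1$ and $e^a-1\le ae^a$, we obtain
$$U\le fe^{2f\ell_i}16^{\ell_i}\bar q.$$
Together these give
$$e^{LU}\le1+LUe^{LU}\le1+L\bar qf(16e^{3f})^{\ell_i}\mathbb 1\{\ell_i\ge1\}.$$

When $f>0$ we have $z_i^2=4f+4$. By (14) and $16e^{-4}<1/2$,
$$\mathbb E[e^{LU}\mid\mathcal G_{i-1}]\le1+L\bar qf\sum_{\ell\ge1}(e^{-f}/2)^\ell\le1+L\bar qfe^{-f}\le e^{L\bar q}.$$
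This proves (15).

**Step 3: union bounds.** Let $\Psi^{(k)}$ be the final value $\Psi_{k-1}$ of the potential built for $k$. By (15) and Markov's inequality,
$$\mathbb P(\Psi^{(k)}>1+x)\le e^{-L_k(1+x)}\le2^{-L_k}e^{-x}.$$
By (14), a sensor with $z_k^2>1+x$ also passes level $L_k$ with probability at most $2^{-L_k}e^{-x}$. Since $\sum_k2^{-L_k}\le1$, with probability at least $1-2e^{-x}$ neither event occurs for any $k$. Assume this from now on.

**Step 4: the output.** If the test returns a sensor that passed its last level, then $Z\le1+x$.

Otherwise the output comes from a blocked sensor $k$. Put $B_j(u)=\sum_{i<k}f_ig_{j,i}(u)\ge0$. Since $\sum_iq_{j,i}\le1$, we have $S_j^{k-1}(u)\ge B_j(u)-1$. So $\Phi(S^{k-1}(u))\ge-1$ in every round. In a blocked round, restricting the sum in $\Phi$ to $F_k(u)$ and applying Jensen's inequality gives
$$\Phi(S^{k-1}(u))\ge-1-\frac{\ln L}{\sqrt L}+\sum_j\pi_k(j\mid F_k(u))B_j(u).$$

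For $j\in F_k(u)$, the grants to sensors $i<k$ sum to at least 1. Thus $B_j(u)$ is at least the mean of $f_i$ in the third draw of the output rule. At least a quarter of the rounds are blocked, and $\ln L\le\sqrt L$. Therefore
$$1+x\ge\Psi^{(k)}\ge-2+\tfrac14\sum_ip(i)f_i.$$
Since $z_i^2\le4+4f_i$, we conclude that $Z\le4+16(3+x)$. ∎

***Lemma* 3.** Let $x=(\mu^*-\theta)/\sigma$.

(a) If $x\ge0$, the test fails with probability at most $C(1+x)^{-4}$. If $x\le0$, it succeeds with probability at most $C(1+|x|)^{-4}$.

(b) The expected sum of the gaps $\Delta_k$ over the prescribed free-slot observations of server $j$ is at most $Cs_j\big(n\sigma(1+x^+)+n_0\big)$.

*Proof.* (a) If $x\le0$, success implies $Z\ge x^2$, and Lemma 2 applies. The case $0\le x<1$ is trivial.

Let $x\ge1$. Failure requires a fixed best sensor to be discarded. At stage $d$ this has probability at most $e^{-v^2}$, where $v=d+x2^{-d}$. Since $v\ge d$ and $e^v\ge1+x$,
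$$e^{-v^2}\le Ce^{-5v}\le Ce^{-d}(1+x)^{-4}.$$
Sum over $d$. The later levels add at most $\sum_{\ell\ge2}e^{-\ell x^2}\le2e^{-2x^2}$.

(b) Stage $r$ costs at most $s_jn_0$. For the other observations use $\Delta_k\le\sigma(x^++z_k)$. The test uses at most $(4/3+8)s_jn$ free slots. This accounts for the term $x^+$, and for the term $z_k$ of all sensors with $z_k\le2$.

Let $z_k>2$. Stage $d<r$ uses at most $s_jq_{j,k}4^{-d}n$ free slots on $k$, and only if $k$ survived stage $d+1$. That event has probability at most $e^{-v^2}$, where now $v=(z_k2^{-d-1}-d-1)^+$. Moreover,
$$z_ke^{-v^2}\le2^{d+1}(d+1+v)e^{-v^2}\le2^{d+1}(d+2).$$
Level $\ell\ge2$ uses at most $s_jn2^\ell q_{j,k}$ free slots on $k$, and only if $\ell_k\ge\ell/2$. By (14), the remaining cost of $k$ is at most
$$s_jq_{j,k}n\sigma\Big(\sum_{d\ge0}2^{1-d}(d+2)+z_k\sum_{\ell\ge2}(2e^{-z_k^2/2})^\ell\Big)\le Cs_jq_{j,k}n\sigma.$$
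Sum over $k$. ∎

## Appendix C: Proof of Theorem 2

The reserved slots, net of the terms $c_{m,k}T$ in (4), contribute at most $K$ to $T\,\mathrm{Reg}_m(T)$. It remains to bound the expected sum of gaps over free slots.

**Thresholds.** Condition on the epochs before $r$. Each point of the grid $\theta_{r-1}+\sigma_r\mathbb Z$ is tested at most once, with fresh data. By Lemma 3(a), the epoch ends almost surely. The event $\theta_r=\theta$ requires success at $\theta$ and failure at $\theta+\sigma_r$, so its probability is at most $C(1+|\mu^*-\theta|/\sigma_r)^{-4}$. Summing over the grid shows that $X_r=|\mu^*-\theta_r|/\sigma_r$ satisfies $\mathbb EX_r^2\le C$.

The number of tests in epoch $r$ satisfies $P_r\le2+|\theta_r-\theta_{r-1}|/\sigma_r$. Thus $\mathbb EP_0\le C/\sigma_0$. For $r\ge1$, put $Y_r=2+X_r+2X_{r-1}$. Then $P_r\le Y_r$ and $\mathbb EY_r^2\le C$, and every test of the epoch has $1+x^+\le Y_r$.

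**Prescribed free slots.** Whether a test is run is decided before its data are used. We may therefore apply Lemma 3(b) conditionally to each test. For $r\ge1$, the expected cost of the epoch's prescribed free slots is at most
$$Cs_m\big(n_r\sigma_r\mathbb EY_r^2+n_0\mathbb EY_r\big)\le Cs_m(n_r\sigma_r+n_0).\tag{16}$$

**Other free slots.** Let $\bar\Delta_r=\sum_kp_r(k)\Delta_k$. Then $\bar\Delta_r\le\sigma_r(X_r+\sqrt Z)$, where $Z$ belongs to the test that returned $p_r$. Bound this $Z$ by the sum of $Z$ over all tests of the epoch. By Lemma 2 and the same conditioning, that sum has mean at most $C\,\mathbb EP_r$. Hence $\mathbb E\bar\Delta_r^2\le C\sigma_r^2$ for $r\ge1$.

A server learns the average of a step no earlier than the end of the last server's window. Its time in one step is therefore at most the sum of the preceding step's averaging delay, the window length, and the current averaging delay. A test has $r+1+4\bar L$ steps, whose windows total at most $28n_r$ slots. By (9), conditionally on all the advance draws, the expected number of free slots of server $m$ in epoch $r$ is at most
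$$s_mP_r\big(28n_r+2(r+1+4\bar L)D\big)+2.\tag{17}$$

Each free slot without a prescribed observation has conditional expected gap $\bar\Delta_{r-1}$. For $r\ge2$, Cauchy–Schwarz gives $\mathbb E[P_r\bar\Delta_{r-1}]\le C\sigma_r$. These slots thus cost at most
$$C\sigma_r\big(s_mn_r+s_m(r+\bar L)D+1\big).\tag{18}$$

**Summation.** Charge 1 for every free slot in epochs 0 and 1. By (17), they cost at most $Cs_m(n_0+\bar LD)/\sigma_0+4$.

Epoch $r-1$ lasts at least $24n_{r-1}>n_r$ slots. So an epoch $r\ge2$ starts before slot $T$ only if $n_r\le T$. If there is no such $r$, we are done. Otherwise let $R$ be the largest. Then
$$\sum_{r\le R}n_r\sigma_r\le4\sqrt{hT},\qquad\sum_r\sigma_r(r+\bar L)\le C\bar L,\qquad\sum_r\sigma_r\le2.$$
Also $R=\log_2(1/\sigma_0)+\log_2(2^R\sigma_0)\le1/\sigma_0+2^R\sigma_0$, so $n_0R\le n_0/\sigma_0+2\sqrt{hT}$. Summing (16) and (18) over $2\le r\le R$, and using $1/\sigma_0=\frac12\sqrt{n_0/h}$, proves (10). ∎

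## Appendix D: Proof of Theorem 3

Put $b_j=s_j+Q/T$ and $X_{j,k}=(N_{j,k}(T)-c_{j,k}T)^+$. By (12), on every instance,
$$\mathbb E\sum_kX_{j,k}=s_jT+\mathbb E\sum_k(c_{j,k}T-N_{j,k}(T))^+\le b_jT.\tag{19}$$

**Step 1: the policy defines a design.** Let $\mathbb E_0$ refer to the instance in which all observations are Bernoulli$(1/2)$. Set
$$q_{j,k}=\frac{\mathbb E_0X_{j,k}}{b_jT},\qquad w_k=\frac12\Big(q_{m,k}+\frac1K\Big).$$
Let $L_k$ be the least element of $\{1,2,4,\dots\}$ with $2^{-L_k}\le w_k$. By (19) and $w_k\ge1/(2K)$, this is a design. So some sensor $k$ and some level $\ell\le L_k$ make the expression in (5) at least $H$.

By increasing its denominators if necessary, choose positive numbers $v_j$ such that
$$v_j\ge c_{j,k}+b_j\min\{1,2^\ell q_{j,k}\},\qquad\frac\ell{M^2}\sum_j\frac1{v_j}=H.$$
Put $\eta=1/36$, $\Delta=\eta\sqrt{H/T}$ and $\delta_j=M\Delta v_j^{-1}/\sum_{j'}v_{j'}^{-1}$. Then
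$$\frac1M\sum_j\delta_j=\Delta,\qquad\delta_j\le M\Delta\le\eta,\qquad T\sum_jv_j\delta_j^2=\eta^2\ell.\tag{20}$$
The instances $\nu_\pm$ give sensor $k$ the Bernoulli means $1/2\pm\delta_j$ and leave the other sensors unchanged.

**Step 2: small regret gives a distinguishing statistic.** Let $\xi=(N_{m,k}(T)-c_{m,k}T)/(s_mT)$, and let $\zeta$ be $\xi$ clipped to $[0,1]$. By (12), $|\xi-\zeta|\le\sum_iQ_{m,i}(T)/(s_mT)$. Thus $\mathbb E|\xi-\zeta|\le1/16$ on every instance. By (4), the regret is $s_m\Delta\,\mathbb E[1-\xi]$ under $\nu_+$ and $s_m\Delta\,\mathbb E\xi$ under $\nu_-$.

We have $\mathbb E_0\zeta\le q_{m,k}b_m/s_m\le3w_k$. If $\ell\ge2$, the minimality of $L_k$ gives $w_k<2^{-\ell/2}$. Hence $\mathbb E_0\zeta\le3\cdot2^{-\ell/2}$, and this bound is trivial for $\ell=1$.

If $\mathbb E_0\zeta\le1/2$, take $(\nu,Y)=(\nu_+,\zeta)$. Otherwise take $(\nu,Y)=(\nu_-,1-\zeta)$. Suppose, for a contradiction, that the regret under $\nu$ is less than $s_m\Delta/16$. Then
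$$\mathbb E_\nu Y\ge7/8,\qquad\mathbb E_0Y\le\min\{1/2,\,3\cdot2^{-\ell/2}\}.$$

**Step 3: truncation.** Let $A=\{j:2^\ell q_{j,k}<1\}$ and
$$I(t)=\sum_{j\in A}\delta_j^2\big(N_{j,k}(t)-c_{j,k}T\big)^+.$$
By (20), $\mathbb E_0I(T)\le2^{-\ell}\eta^2\ell$. Halt the experiment at the first slot whose decisions make $I$ exceed $4\eta^2\ell$, before that slot's observations are revealed. By Markov's inequality, $\mathbb P_0(\text{halt})\le2^{-\ell}/4$.

Let $Y'=1$ if the experiment halts, and $Y'=Y$ otherwise. This is a function of the truncated history, and
$$\mathbb E_\nu Y'\ge7/8,\qquad\mathbb E_0Y'\le\min\{5/8,\,4\cdot2^{-\ell/2}\}.\tag{21}$$

**Step 4: information.** Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and let $N'_j$ count the observations of $k$ by $j$ in the truncated history. We use two standard facts (see [19]). The relative entropy between two laws of a bandit history is the sum of the expected observation counts times the per-observation relative entropies. It is also at least the $\mathrm{kl}$ between the two means of any $[0,1]$-valued statistic. Since $\mathrm{kl}(1/2\pm\delta,1/2)\le4\delta^2$,
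$$\mathrm{kl}(\mathbb E_\nu Y',\mathbb E_0Y')\le4\sum_j\delta_j^2\,\mathbb E_\nu N'_j.$$

For $j\notin A$, (19) gives $\mathbb E_\nu N'_j\le v_jT$. For the other servers, the halting rule gives
$$\sum_{j\in A}\delta_j^2N'_j\le T\sum_{j\in A}v_j\delta_j^2+4\eta^2\ell.$$
By (20), it follows that $\mathrm{kl}(\mathbb E_\nu Y',\mathbb E_0Y')\le20\eta^2\ell<\ell/64$.

If $\ell\le8$, then (21) and Pinsker's inequality bound this quantity below by $1/8\ge\ell/64$. If $\ell\ge16$, the inequality $\mathrm{kl}(a,a')\ge a\ln(1/a')-\ln2$ bounds it below by $(7\ell/16-11/4)\ln2\ge\ell/64$. Both cases are contradictions. So the regret under $\nu$ is at least $s_m\Delta/16=s_m\sqrt{H/T}/576$. ∎

## Appendix E: Proofs of the Corollaries

*Corollary 1.* The choice of $h$ is valid by the calculation for (6). Since $1/\alpha_{j,k}\le K/s$ and $h\le K/s$, we have $n_0\le8\bar LK/s$ and $n_0/h\le4M\bar L$. Substituting into (10) gives the bound.

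The trace of $W$ is $M-1$, so $1/(1-\lambda_2)\ge M-1$. Under flooding this gives $\sqrt MD\le C/(1-\lambda_2)^2$. Together with $\bar L^{3/2}\le CK$, it proves the last claim. ∎

*Corollary 2.* Condition (11) implies $T\ge M^2H$, so Theorem 3 gives the lower bound.

For the upper bound, put $\beta=Q/(2T)$ and run QUATS with the quotas $c'_{j,k}=(1-\beta)c_{j,k}$. By (9) and (12), each server's total backlog with respect to the original quotas is at most $2K+\beta T\le Q$ up to slot $T$.

The new quotas and slacks satisfy $c'_{j,k}\ge c_{j,k}/2$, $s'_j\ge(s_j+Q/T)/2$ and $s'_m\le2s_m$. A design that attains $H$ therefore allows $h=2H$. Lowering the quotas can only raise the benchmark $R_m^*$, so (10) for the new quotas also bounds the original regret. Since $n_0\le16\bar LM^2h$, the second term of (10) is at most
$$\frac{Cs_m}T\Big(K/s_m+M\bar L^{3/2}(M^2H+D)\Big),$$
which is at most $Cs_m\sqrt{H/T}$ by (11). This policy does not depend on $m$. ∎
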